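\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[linesnumbered,algoruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\bbC}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\jet}{jet}
\DeclareMathOperator{\diag}{diag}

\title{Polynomial Time Identification of Deep Neural Networks\\ of Arbitrary Widths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
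We prove that generic deep neural networks with standard smooth activation functions can be reconstructed completely from point queries in polynomial time. The widths of the layers are arbitrary and unknown, and no rank, incoherence or frame condition is imposed. For $\tanh$ and sigmoid networks of any fixed depth, with weights satisfying an explicit non-degeneracy condition and slightly perturbed biases, we recover the architecture and all parameters from nonadaptive queries in the unit ball. This is an algorithmic version of Fefferman's uniqueness theorem. It rests on the observation that the complex poles created by one layer form a labelled data set for the layers below. For GELU and SiLU networks the running time is polynomial in the depth as well. A deterministic algorithm recovers every feedforward network with $N$ neurons on $\R^d$, skip connections included, from the optimal number $O(N(N+d))$ of nonadaptive queries, in time polynomial in $N$, $d$ and an explicit condition number. For randomly perturbed weights this number is polynomial as long as the forward signal neither vanishes nor explodes. Both algorithms read polynomially many digits of each function value and tolerate arbitrary errors in the remaining ones. We show that precision of this kind is necessary.
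\end{abstract}

\tableofcontents

\section{Introduction}

A neural network is specified by finitely many parameters, but it is observed only through the function it computes. Whether the parameters can be found from values of this function is a basic question for the theory of learning, for the interpretation of trained models, and for the security of models that are offered as black boxes.

Uniqueness is well understood for sigmoidal networks. Fefferman \cite{Fef94} proved that the function computed by a generic deep $\tanh$ network determines its architecture and parameters, and Vla\v{c}i\'c and B\"olcskei \cite{VB21} reduced the genericity assumptions to the natural ones. These proofs continue the function analytically to the complex plane, and they give no efficient algorithm. Recently, Grohs and Tr\"odler \cite{GT26b} showed that $2P+1$ generic samples determine a regular $\tanh$ network with $P$ parameters, and that gradient methods converge when started close enough to it. Their stability constants come from compactness, and finding the starting point is left open.

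The known algorithms with guarantees cover much smaller classes. For ReLU networks there are polynomial time query algorithms for one hidden layer \cite{CKM21}, and for two hidden layers when the first is narrower than the input \cite{DG23}. Networks of fixed depth with an even monomial activation, non-increasing widths and nonnegative weights above the first layer are treated in \cite{TCDF26}. Random networks of fixed depth can be predicted to any fixed accuracy in polynomial time \cite{DSV23}, which does not yield their parameters. Cryptanalytic attacks \cite{CJM20,CCH24} extract many deep ReLU networks in practice, and \cite{ADFM26} extends them to GELU, SiLU and sigmoid activations. Expanding layers are a recognized obstacle for the ReLU attacks \cite{CCH24}, and we know of no proof for any of these methods that covers general depths and widths.

In this paper we give polynomial time algorithms, with complete proofs, that recover all the parameters of deep smooth networks of arbitrary widths. To our knowledge they are the first such algorithms, already for two hidden layers. The price is precision: function values must be available to polynomially many digits. Section~\ref{sec:precision} shows that this cannot be avoided in the generality considered here.

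\subsection{Notation}

We write $[m]=\{1,\dots,m\}$, $x_+=\max\{x,0\}$, and $D(a,r)$ for the open disc in $\bbC$ with centre $a$ and radius $r$. A family of numbers is \emph{$h$-separated} if members with different indices have distance at least $h$. A \emph{query with error $\eta$} at $x$ returns an arbitrary rational number within $\eta$ of $f(x)$. Running times count bit operations, and parameter errors are measured entrywise. The letter $C$ denotes constants that may change from line to line. Auxiliary symbols introduced in Sections~\ref{sec:poles}--\ref{sec:layers} are local to their section.

A \emph{layered network} with activation $\phi$, with $L$ hidden layers and with widths $m_0=d$, $m_1,\dots,m_L$, $m_{L+1}=1$, is the function $f:\R^d\to\R$ given by
\begin{equation}\label{eq:layered}
y^0=x,\qquad z^\ell=W^\ell y^{\ell-1}+b^\ell,\qquad y^\ell=\phi(z^\ell),\qquad f=z^{L+1}.
\end{equation}
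Here $W^\ell=(w^\ell_{ji})\in\R^{m_\ell\times m_{\ell-1}}$ and $\phi$ acts componentwise. The number of hidden neurons is $N=m_1+\dots+m_L$.

\subsection{From shallow networks to arbitrary depth}

\subsubsection{One and two hidden layers}

For one hidden layer, the derivatives of $f$ are linear combinations of tensor powers of the weight vectors, and these can be extracted by tensor or matrix methods \cite{JSA15,FVD21}. Fornasier, Klock and Rauchensteiner \cite{FKR19} carried this idea to two hidden layers with $m_2\le m_1\le d$. They showed that the Hessians of $f$ lie near the span of certain rank one matrices. The factors of these matrices, called \emph{entangled weights}, are products of weights of successive layers with diagonal matrices in between. Under a frame condition they can be approximated, with an error bound that does not tend to zero with the number of samples.

Three tasks are left open in \cite[Section 5, (iii)--(v)]{FKR19}: assigning the recovered vectors to their layers, finding the biases and the individual weight matrices, and treating more than two hidden layers. The sequel \cite{FFKR23} approximates entangled weights of deeper pyramidal networks, and completes the reconstruction by heuristics. The theorems below accomplish all three tasks, for a known activation function, by different methods.

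\subsubsection{Deep sigmoidal networks}

Let $\phi=\tanh$. This includes the logistic sigmoid, which differs from $\tanh$ by affine changes of variables. The function $f$ does not change if the neurons of a layer are permuted, or if the incoming weights, bias and outgoing weights of a neuron change sign. We call these the \emph{symmetries} of the network.

\begin{dfn}\label{def:generic}
Let $B\ge1$. A layered $\tanh$ network is \emph{$B$-generic} if
\begin{enumerate}[label=(A\arabic*)]
\item every weight satisfies $1/B\le|w^\ell_{ji}|\le B$;
\item for all $\ell\in[L]$, $k\in[m_{\ell+1}]$ and $i\in[m_{\ell-1}]$, the ratios $w^{\ell+1}_{kj}/w^\ell_{ji}$, $j\in[m_\ell]$, are $1/B$-separated;
\item the biases are independent random variables with values in $[-B,B]$ and densities at most $B$.
\end{enumerate}
\end{dfn}

\begin{thm}\label{thm:tanh}
For every $L$ there are a constant $C_L$ and a randomized algorithm with the following property. Let $f$ be a $B$-generic network with $L$ hidden layers, let $\eps,\delta\in(0,1)$, and let
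\[
n\ge d+N+B+1/\delta+\log(1/\eps).
\]
Given $d$ and $n$, the algorithm makes at most $n^{C_L}$ nonadaptive queries in the unit ball, with error $\exp(-n^{C_L})$, and runs in time $n^{C_L}$. With probability at least $1-\delta$ over the biases and its own coins, it returns the widths $m_1,\dots,m_L$ and, up to the symmetries, all weights and biases with error at most $\eps$.
\end{thm}

Take any network with parameters of polynomial size, and add independent uniform noise of inverse polynomial size to each parameter. By a union bound, the result is $B$-generic with probability $1-\delta$, for some $B$ polynomial in these sizes and in $d$, $N$, $1/\delta$. Theorem~\ref{thm:tanh} therefore says that identification at fixed depth has polynomial smoothed complexity in the sense of \cite{ST04}. The layers may expand and contract freely, and $d=1$ is allowed.

\subsubsection{Networks of unbounded depth}

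For the smooth activations of current practice we can let the depth grow. Let $\Phi$ be the standard normal distribution function, and consider
\[
\text{SiLU:}\quad\phi(z)=\frac{z}{1+e^{-z}},\quad\alpha=1,\qquad\qquad\text{GELU:}\quad\phi(z)=z\,\Phi(z),\quad\alpha=2.
\]
In both cases the \emph{tail} $\psi(y):=\phi(-y)=\phi(y)-y$ decays roughly like $\exp(-y^\alpha/\alpha)$ as $y\to+\infty$. We allow an arbitrary feedforward graph,
\begin{equation}\label{eq:dag}
z=Ax+b+W\phi(z),\qquad f(x)=a_0^Tx+b_0+w_0^T\phi(z),
\end{equation}
where $W\in\R^{N\times N}$ is strictly lower triangular. Layered and residual networks are special cases.

Fix a rational direction $u$ with $\|u\|_\infty=1$, whose bit length is counted as part of the input. The \emph{slopes} $\dot z=\lim_{t\to+\infty}z(tu)/t$ solve $\dot z=Au+W\dot z_+$. Let $S=\diag(s_j)$, where $s_j=1$ if $\dot z_j>0$ and $s_j=0$ otherwise. Put $E=2S-I$ and $y=Ez$. Then $\phi(z)=Sz+\psi(y)$, and \eqref{eq:dag} is equivalent on all of $\R^d$ to
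\begin{equation}\label{eq:entangled}
y=Vx+\beta+M\psi(y),\qquad f(x)=v_0^Tx+\beta_0+c^T\psi(y),
\end{equation}
where
\begin{equation}\label{eq:VM}
(V,\beta,M)=E(I-WS)^{-1}(A,b,W),\qquad (v_0^T,\beta_0,c^T)=(a_0^T,b_0,w_0^T)+w_0^TS\,(V,\beta,M).
\end{equation}
We call \eqref{eq:entangled} the \emph{entangled form} of the network. It is itself a network of type \eqref{eq:dag}, with neurons $-y_j$. The rows of $V$ are the entangled weights of \cite{FKR19,FFKR23}, up to scaling, evaluated at infinity.

\begin{dfn}\label{def:regular}
Put $\lambda=Vu=(|\dot z_j|)_j$ and $\nu_j=\lambda_j^\alpha/\alpha$. For an integer $K\ge d+N$, the network is \emph{$K$-regular} along $u$ if
\begin{enumerate}[label=(R\arabic*)]
\item $1/K\le\lambda_j\le K$ and $|\beta_j|\le K$ for all $j\in[N]$;
\item the numbers $0$, $\nu_j$ $(j\in[N])$ and $\nu_i+\nu_j$ $(i<j)$ are $1/K$-separated;
\item $|c_j|\ge e^{-K}$ for all $j$, and all coefficients in \eqref{eq:entangled} have modulus at most $e^K$.
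\end{enumerate}
\end{dfn}

\begin{thm}\label{thm:gelu}
For SiLU and GELU there are an absolute constant $C$ and a deterministic algorithm with the following property. Given $d,N,K,u$, it chooses $O(N(N+d))$ points of norm at most $K^C$. Let $f$ be any network \eqref{eq:dag} with at most $N$ neurons that is $K$-regular along $u$, and let $\eps\in(0,1)$. From queries at these points with error $\eps\exp(-K^C)$, the algorithm computes the number of neurons and, up to their order, all coefficients of the entangled form with error at most $\eps$. Its running time is polynomial in $K$ and $\log(1/\eps)$.
\end{thm}

The points do not depend on $\eps$, so exact values at them determine the entangled form exactly, with Lipschitz stability. Their number is optimal up to a constant factor. Indeed, for large $K$ the $K$-regular entangled forms contain an open set of dimension at least $Nd+N(N-1)/2$, which has no continuous injection into a Euclidean space of lower dimension.

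For layered networks we recover the original parameters, and regularity follows from a small perturbation. We say that a layered network has \emph{range at most $\Lambda$} along $u$ if its weights, biases, slopes $\dot z_j$ and intercepts $\beta_j$ $(j\in[N])$ have modulus at most $\Lambda$, and every hidden layer contains a neuron with $\dot z_j\ge1/\Lambda$. This expresses that the forward signal neither explodes nor vanishes.

\begin{thm}\label{thm:layered}
Let $f$ be a layered SiLU or GELU network of any depth and any widths, whose weights are independent with densities at most $B$. Let
\[
n\ge d+N+B+\Lambda+1/\delta+\log(1/\eps).
\]
Given $d,u,n$, a deterministic algorithm running in time $n^C$, with $C$ absolute, returns the depth, the widths and, up to permutations within the layers, all weights and biases with error at most $\eps$. It uses nonadaptive queries with error $\exp(-n^C)$. The probability that $f$ has range at most $\Lambda$ and the algorithm fails is at most $\delta$.
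\end{thm}

\begin{cor}\label{cor:he}
Let the weights be drawn as in \cite{HZRS15}, independently with $w^\ell_{ji}\sim\mathcal N(0,2/m_{\ell-1})$, and let the biases be independent centred Gaussians of variance at most one, possibly zero. Assume $m_\ell\ge16+8\log(4L/\delta)$ for $\ell\in[L]$, and $\sum_{\ell\in[L]}1/m_\ell=O(\log N)$. Then, with probability $1-\delta$, the network is recovered in time polynomial in $d$, $N$, $1/\delta$ and $\log(1/\eps)$.
\end{cor}

For equal widths $m$ this allows depth of order $m\log m$, in any input dimension.

\subsubsection{The role of precision}\label{sec:precision}

Worst case lower bounds for $\tanh$ networks at finite precision are proved in \cite{GT26a}. The next proposition shows that, under the assumptions of our theorems too, the number of digits must grow like a power of the size.

\begin{prop}\label{prop:lower}
\begin{enumerate}[label=(\alph*)]
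\item Let $\phi=\tanh$ and $d=L=1$, and let all parameters be independent and uniform in $[-1,1]$. Suppose that an algorithm, using any number of queries in $[-1,1]$ with error $\eta<1$, finds the parameters up to the symmetries with error $1/N$ and probability $1/2$. Then $\log(1/\eta)=\Omega(\sqrt{N\log N})$.
\item For large $K$, two $K$-regular networks with $d=1$ and $N=2$ can differ by at most $e^{-K/3}$ on all of $\R$, while their entangled forms differ by $1$.
\end{enumerate}
\end{prop}

Theorem~\ref{thm:tanh} is proved in Sections~\ref{sec:poles} and~\ref{sec:tanh}, Theorem~\ref{thm:gelu} in Section~\ref{sec:gelu}, and Theorem~\ref{thm:layered} in Section~\ref{sec:layers}. The proofs of Corollary~\ref{cor:he} and Proposition~\ref{prop:lower} are in the Appendix.

\section{Approximating the poles of a function from samples}\label{sec:poles}

That rational interpolants detect the poles of a meromorphic function is classical, see \cite{Saf72}. We need a version with polynomial bounds, in which the data are inexact and the sample points are arbitrary. They may, for example, be crowded into a tiny part of the disc.

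\begin{dfn}\label{def:tame}
Let $p$ be a positive integer and $1/p\le r\le p$. A function $g$ is \emph{$p$-tame} on $D(s,r)$ if on this disc
\[
g(t)=g_0(t)+\sum_{i=1}^k\frac{\varrho_i}{t-q_i},\qquad k\le p,
\]
where $g_0$ is holomorphic, $|g_0|\le e^p$, $1/p\le|\varrho_i|\le p$, and the points $s,q_1,\dots,q_k\in\bbC$ are $1/p$-separated. A \emph{$(p,J)$-sample} of $g$ consists of $J$ points $t_j$ that are $e^{-p}$-separated and satisfy $|g(t_j)|\le e^p$. It is presented by approximations $\hat t_j,\hat g_j$ of $t_j,g(t_j)$ with error at most $e^{-J^2}$.
\end{dfn}

\begin{prop}\label{prop:poles}
There are an absolute constant $C$ and an algorithm with the following property. Let $p\ge C$ and $J\ge p^C$, and let $g$ be $p$-tame on $D(s,r)$. From $s,r,p$ and a $(p,J)$-sample of $g$ in $D(s,r-1/p)$, it computes in time $J^C$ the value $g(s)$ and a list of distinct poles of $g$ in $D(s,r)$ with their residues, all with error at most $e^{-p}$. The list contains every pole in $D(s,r-1/p)$.
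\end{prop}

\begin{proof}
After rescaling and replacing $p$ by $p^2$ we may assume $s=0$, $r=1$ and $J\ge p^9$. The factor $p$ lost in the accuracy of the sample points is harmless below. Put $Q(t)=\prod_i(1-t/q_i)$ and $P=Qg$. Both functions are holomorphic and bounded by $A:=e^{p^2}$ on the unit disc.

\emph{Step 1: a least squares fit.} Let $\|\cdot\|$ be the Euclidean norm of the Taylor coefficients. Among polynomials with $\deg\hat P\le J^3$, $\deg\hat Q\le p$ and $\hat Q(0)=1$, minimize
\[
\|\hat P\|^2+\|\hat Q\|^2+\lceil e^{J^2}\rceil\sum_j\big|\hat P(\hat t_j)-\hat g_j\hat Q(\hat t_j)\big|^2 .
\]
This is a linear least squares problem with rational data, and it is solved exactly in polynomial time. The Taylor polynomial of $P$ of degree $J^3$ approximates $P$ at the sample points with error below $e^{-J^2}$. Testing with this polynomial and with $Q$ shows that the minimum is at most $3A^2$. Hence the minimizer satisfies $\|\hat P\|,\|\hat Q\|\le2A$ and $|\hat P(t_j)-g(t_j)\hat Q(t_j)|\le e^{-J^2/3}$.

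\emph{Step 2: the fit is accurate on almost the whole disc.} The function $F=P\hat Q-\hat PQ$ is bounded by $A^2J^2$ on the unit disc, and $|F(t_j)|\le Ae^{-J^2/3}$. Its Lagrange interpolant $I$ at the points $t_j$ therefore satisfies
\[
|I|\le J(2e^p)^JAe^{-J^2/3}\le e^{-J}
\]
on the unit disc. By the maximum principle, $|F-I|\le2A^2J^2\prod_j|B_j|$, where $B_j(t)=(t-t_j)/(1-\bar t_jt)$. On $D':=D(0,1-\frac1{2p})$ we have
\[
1-|B_j(t)|^2=\frac{(1-|t|^2)(1-|t_j|^2)}{|1-\bar t_jt|^2}\ge\frac1{16p^2}.
\]
Consequently
\begin{equation}\label{eq:Fsmall}
|F|\le e^{-J}+2A^2J^2e^{-J/(32p^2)}\le e^{-p^6}\qquad\text{on }D'.
\end{equation}

If $|t|\le1$ and $|t-q|\ge\xi$ with $\xi\le1$, then $|1-t/q|\ge\xi/2$. So each of $Q,\hat Q$ has modulus at least $(\xi/2)^p$ at points of the unit disc at distance at least $\xi$ from its zeros. This has two consequences. First, at a pole $q_i\in D'$ we have $|P(q_i)|=|\varrho_iQ'(q_i)|\ge e^{-p^2}$. Thus $|\hat Q(q_i)|\le e^{p^2-p^6}$ by \eqref{eq:Fsmall}, and $\hat Q$ has a zero within $e^{-p^4}$ of $q_i$. Second, if $|t|\le1-\frac2{3p}$ and $t$ has distance at least $2e^{-p^4}$ from the zeros of $\hat Q$, then $t$ has distance at least $e^{-p^4}$ from all $q_i$, and
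\[
\big|g(t)-\hat P(t)/\hat Q(t)\big|=|F(t)|/|Q(t)\hat Q(t)|\le e^{-p^5}.
\]

\emph{Step 3: reading off the poles.} The zeros of a polynomial with rational coefficients can be approximated in time polynomial in its bit size and the number of digits required \cite{Pan02}. Since $\hat Q$ has at most $p$ zeros, every disc of radius at least $e^{-p^3}$ in $D(0,1-\frac2{3p})$ contains a point where $g$ can be evaluated as above. One finds it by trying $p+1$ equally spaced points.

For each zero $\hat q$ of $\hat Q$ with $|\hat q|\le1-\frac5{6p}$, evaluate $g$ at a point within $e^{-p^3}$ of $\hat q$. Keep $\hat q$ if the value has modulus at least $e^{p^3/2}$. By Definition~\ref{def:tame}, a zero within $e^{-p^4}$ of a pole is kept, and a zero that is kept lies within $e^{-p^3/3}$ of a pole. Since the poles are separated, duplicates can be removed. Finally, evaluate $g$ at a point $t$ with $e^{-p^2}\le|t-\hat q|\le3e^{-p^2}$. Then $(t-\hat q)g(t)$ gives the residue with error below $e^{-p}$. Also $|g(0)-\hat P(0)|=|F(0)|\le e^{-p^6}$.
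\end{proof}

\section{Recovery of deep sigmoidal networks}\label{sec:tanh}

Restrict the network to a line, and let its parameter $t$ be complex. The poles of $\tanh$ form the set $\Pi=\ii\pi(\Z+\frac12)$, and all residues equal $1$. Near a pole of layer $\ell-1$, every preactivation $z^\ell_j$ tends to infinity. It therefore passes through consecutive points of $\Pi$, and creates a string of poles of $z^{\ell+1}$. This picture is due to Fefferman \cite{Fef94}.

We use it as a source of data. At the poles of one string, $z_j^\ell$ takes values in a known arithmetic progression, up to a sign and an additive constant. Thus the poles of $z^{\ell+1}$ provide a sample of the hidden function $z^\ell_j$, and Proposition~\ref{prop:poles} turns this sample into the poles of $z^\ell_j$. At each level we work only in the largest disc in which the current function is meromorphic. In this way we never have to continue a function past an essential singularity.

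In this section constants $C$ depend only on $L$. Replacing $n$ by a power, we may assume that it is an integer larger than any such constant. Until the final proof we fix a coordinate axis and put $y^0=t$, so that $z^1_j=w^1_jt+b^1_j$.

\subsection{Poles of a generic network}

Let $\Omega_1=\bbC$. Given the open set $\Omega_\ell$, on which $z^\ell$ is holomorphic, put
\[
Z^\ell_j=\{t\in\Omega_\ell:z^\ell_j(t)\in\Pi\},\qquad\Omega_{\ell+1}=\Omega_\ell\setminus\textstyle\bigcup_jZ^\ell_j .
\]
We call the points of $Z^\ell_j$ the \emph{poles of neuron $j$ of layer $\ell$}. They are symmetric under complex conjugation. For $\kappa\ge n$ let
\[
\Omega_\ell(\kappa)=\{t\in\Omega_\ell:\ |y^k_j(t)|\le\kappa\text{ for all }0\le k<\ell\text{ and all }j\}.
\]
Since $\tanh'=1-\tanh^2$, derivatives of $z^\ell$ and of $y^0,\dots,y^{\ell-1}$ are polynomials in $y^0,\dots,y^{\ell-1}$ and the weights. Those of order at most three are therefore bounded by $\kappa^C$ on $\Omega_\ell(2\kappa)$. A continuity argument along segments gives
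\begin{equation}\label{eq:nbhd}
D(t,\kappa^{-C})\subset\Omega_\ell(2\kappa)\qquad\text{for all }t\in\Omega_\ell(\kappa).
\end{equation}
The same argument shows that, for $t\in\Omega_\ell(\kappa)$, the numbers $z^\ell_j(t)$ and $(z^\ell_j)'(t)$ are $\kappa^C$-Lipschitz under changes of size $\kappa^{-C}$ in $t$ and in the parameters. Since $[-\kappa,\kappa]\subset\Omega_{\ell+1}(\kappa)$, it also follows from \eqref{eq:nbhd} that poles of layer $\ell$ in $\Omega_\ell(\kappa)$ satisfy $|\im t|\ge\kappa^{-C}$.

\begin{lem}\label{lem:generic}
With probability at least $1-n^{-3}$ over the biases, the following holds for all $\ell\in[L]$ and all $\kappa\ge n$.
\begin{enumerate}[label=(G\arabic*)]
\item The poles of layer $\ell$ in $\Omega_\ell(\kappa)$ are $\kappa^{-C}$-separated, so there are at most $\kappa^C$ of them. Each belongs to exactly one neuron $j$, and $|(z^\ell_j)'|\ge\kappa^{-C}$ there.
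\item For $t\in\Omega_\ell(\kappa)$ and all $j$ we have $|y^\ell_j(t)|\le\kappa^C/\min\{1,\dist(t,Z^\ell_j)\}$.
\item The numbers $0$ and $|z^\ell_j(0)|$, $j\in[m_\ell]$, are $n^{-C}$-separated.
\end{enumerate}
\end{lem}

\begin{proof}
Property (G3) follows from (A3) and a union bound. For the other two it suffices to obtain failure probability $\kappa^{-4}$ for a fixed $\kappa$, and to sum over $\kappa=n,2n,4n,\dots$.

We begin with an elementary case of the quantitative Sard theorem \cite{Yom83}. Fix $z=z^\ell_j$ and condition on all biases except $b=b^\ell_j$. Neither $\Omega_\ell(\kappa)$ nor $z-b$ depends on $b$. For small $h$, cover $\Omega_\ell(\kappa)$ by $O(\kappa^2/h^2)$ squares of side $h$ contained in $\Omega_\ell(2\kappa)$. On one square let $T$ be the quadratic Taylor polynomial of $z-b$. Then $|z-b-T|\le\kappa^Ch^3$ and $|z'-T'|\le\kappa^Ch^2$. The points of the square with $|z'|\le h^2$ lie in the part where $|T'|\le(1+\kappa^C)h^2$. This part is convex because $T'$ is affine, so $T$ varies on it by at most $\kappa^Ch^3$. Hence the values of $\re(z-b)$ at these points lie in an interval of length $\kappa^Ch^3$. Summing over the squares and using (A3), we find that
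\begin{equation}\label{eq:sard}
t\in\Omega_\ell(\kappa),\quad|\re z(t)|\le h^3\qquad\Longrightarrow\qquad|z'(t)|>h^2,
\end{equation}
except with probability $\kappa^Ch$. We take for $h$ a sufficiently high power of $1/\kappa$.

Since $\Pi$ is purely imaginary, \eqref{eq:sard} applies at every pole of neuron $j$ in $\Omega_\ell(\kappa)$. On a disc of radius $\kappa^{-C}$ about such a pole, $z$ is injective and varies by less than $\pi$. So these poles are $\kappa^{-C}$-separated, and there are at most $\kappa^C$ of them. They do not depend on $b^\ell_{j'}$ for $j'\ne j$. By (A3) and a union bound, with the required probability we have $|\re z^\ell_{j'}|\ge\kappa^{-C}$ at all of them. By the derivative bounds, no pole of $j'$ is then within distance $\kappa^{-C}$, for a larger $C$. This proves (G1).

For (G2) let $a=\dist(z(t),\Pi)$, so that $|y^\ell_j(t)|\le C(1+1/a)$. This suffices unless $a\le\kappa^{-C}$ with $C$ large. In that case \eqref{eq:sard}, the bound on $z''$ and Rouch\'e's theorem give a point of $Z^\ell_j$ within $2a/h^2$ of $t$, and (G2) follows.
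\end{proof}

From now on we assume (G1)--(G3). By (G3) there is a unique symmetry that brings the network to the \emph{normal form} $0<z^\ell_1(0)<z^\ell_2(0)<\cdots$, $\ell\in[L]$. Symmetries preserve (A1), (A2) and (G1)--(G3), so we assume that the network is in normal form.

\subsection{The nearest poles and their strings}

For a centre $s\in[-\frac12,\frac12]$ let $R_\ell=\dist(s,\bbC\setminus\Omega_{\ell+1})$, with $R_0=\infty$. The function $z^{\ell+1}_k$ is holomorphic in $D(s,R_\ell)$ and meromorphic in $D(s,R_{\ell-1})$. By (A1) and (G1), its poles in the latter disc are exactly the poles of layer $\ell$, and
\begin{equation}\label{eq:res}
\Res(z^{\ell+1}_k,q)=w^{\ell+1}_{kj}/(z^\ell_j)'(q),\qquad q\in Z^\ell_j.
\end{equation}

Let $0<\gamma\le1/n$. We say that layer $\ell$ is \emph{$\gamma$-exposed} from $s$ if
\begin{enumerate}[label=(E\arabic*)]
\item $D(s,R_\ell+2\gamma)\subset\Omega_\ell(1/\gamma)$;
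\item this disc contains exactly two poles of layer $\ell$, namely $q^*_\ell$ and its conjugate, where $|q^*_\ell-s|=R_\ell$ and $\im q^*_\ell\ge2\gamma$;
\item if $q_\ell^*$ belongs to neuron $i_\ell$ and $\rho_\ell=1/(z^\ell_{i_\ell})'(q^*_\ell)$, then $\big|\im\big(\rho_\ell\,\overline{(q^*_\ell-s)}\big)\big|\ge\gamma$.
\end{enumerate}
These conditions persist when $\gamma$ decreases. The last one prevents the strings of the next layer from being tangent to the circle $|t-s|=R_\ell$.

\begin{lem}\label{lem:strings}
Let layer $\ell<L$ be $\gamma$-exposed from $s$. There is $\Gamma=\gamma^{-C}$ with the following properties.
\begin{enumerate}[label=(S\arabic*),start=0]
\item If $t\in D(s,R_\ell)$ has distance at least $\eta\in(0,1]$ from $q^*_\ell$ and its conjugate, then $t\in\Omega_{\ell+1}(\Gamma/\eta)$.
\end{enumerate}
For each neuron $j$ of layer $\ell+1$, the number $a_j=w^{\ell+1}_{ji_\ell}\rho_\ell$ satisfies $1/\Gamma\le|a_j|\le\Gamma$. The poles of this neuron in $D(s,R_\ell)\cap D(q^*_\ell,\Gamma^{-6})$ form an infinite sequence $q_1,q_2,\dots$, its \emph{string}. With $r_k=|q_k-q^*_\ell|$ we have
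\begin{enumerate}[label=(S\arabic*)]
\item $z^{\ell+1}_j(q_k)=\xi_0\pm\ii\pi k$, with a fixed sign and a fixed $\xi_0\in\Pi$, $|\xi_0|\le\Gamma^8$;
\item $1/\Gamma\le1/r_{k+1}-1/r_k\le4\Gamma$ and $1/r_k\le\Gamma^7k$;
\item $|q_k-s|\le R_\ell-r_k/\Gamma$;
\item $|(q_k-q^*_\ell)^2(z^{\ell+1}_j)'(q_k)+a_j|\le\Gamma r_k^2$.
\end{enumerate}
\end{lem}

\begin{proof}
Property (S0) follows from (E1), (E2) and (G2). The bounds on $a=a_j$ follow from (A1), (G1) and the derivative bounds. Write $q^*=q^*_\ell$. By (G2), $y^\ell$ is bounded by $\gamma^{-C}$ on the circle $|t-q^*|=\gamma$. The maximum principle and Cauchy's estimate give
\[
z^{\ell+1}_j(t)=\frac a{t-q^*}+h(t),\qquad|h|,|h'|\le\Gamma\quad\text{on }D(q^*,\gamma/2),
\]
with $h$ holomorphic. This proves (S4).

In the variable $\omega=1/(t-q^*)$, the poles are the solutions of $a\omega+h(q^*+1/\omega)=\xi$ with $\xi\in\Pi$. Every solution has $|a\omega-\xi|\le\Gamma$, so solutions with $|\omega|>\Gamma^6$ have $|\xi|\ge\Gamma^4$. Conversely, let $|\xi|\ge\Gamma^4$. The disc $|a\omega-\xi|\le2\Gamma$ lies in $\{|\omega|\ge\Gamma^3/2\}$, where the derivative of $h(q^*+1/\omega)$ is at most $4\Gamma^{-5}$. By the contraction principle there is exactly one solution $\omega_\xi$, and for neighbouring $\xi,\xi'\in\Pi$,
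\[
a\omega_\xi=\xi\,(1+O(\Gamma^{-3})),\qquad a(\omega_{\xi'}-\omega_\xi)=(\xi'-\xi)(1+O(\Gamma^{-4})).
\]
Hence $|\omega_\xi|$ grows by between $1/|a|$ and $4/|a|$ when $|\xi|$ grows by $\pi$. The poles in $D(q^*,\Gamma^{-6})$ therefore form two sequences, one for each sign of $\im\xi$, and both satisfy (S1) and (S2).

For such a pole $q$, with $r=|q-q^*|$, we have $q-q^*=(a/\xi)(1+O(\Gamma^{-3}))$. Here $a/\xi$ is a real multiple of $\ii\rho_\ell$, with opposite signs for the two sequences. Thus
\[
|q-s|=R_\ell+\frac{\re\big((q-q^*)\overline{(q^*-s)}\big)}{R_\ell}+O(r^2/R_\ell)=R_\ell\pm r\left(\frac{\big|\im\big(\rho_\ell\overline{(q^*-s)}\big)\big|}{|\rho_\ell|R_\ell}+O(\Gamma^{-3})\right).
\]
By (E3), the last fraction is at least $2/\Gamma$ if the exponent in $\Gamma$ is large enough. So one sequence lies outside $D(s,R_\ell)$ and the other satisfies (S3).
\end{proof}

\begin{lem}\label{lem:centre}
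There is $\gamma=n^{-C}$ such that, for $s$ uniform in $2^{-n}\Z\cap[-\frac12,\frac12]$, all layers $\ell\in[L]$ are $\gamma$-exposed from $s$ with probability at least $1-n^{-3}$.
\end{lem}

\begin{proof}
We argue by induction on $\ell$, and replace $\gamma$ by a fixed power of itself at each step. We first find $\kappa=n^C$, independent of $s$, such that
\begin{equation}\label{eq:room}
D(s,R_\ell+1/\kappa)\subset\Omega_\ell(\kappa).
\end{equation}
For $\ell=1$ we can take $\kappa=n^3$, because $(-b^1_j+\ii\pi/2)/w^1_j$ is a pole. For $\ell>1$, assume that layer $\ell-1$ is exposed and apply Lemma~\ref{lem:strings} to it. By (S2) and (S3) we have $R_\ell\le R_{\ell-1}-\Gamma^{-8}$. By (S0) we have $D(s,R_{\ell-1}-\Gamma^{-9})\subset\Omega_\ell(\Gamma^{10})$. So $\kappa=\Gamma^{10}$ works.

Let $Z$ be the set of poles of layer $\ell$ in $\Omega_\ell(\kappa)$ that lie in the upper half-plane. It does not depend on $s$. It is $\kappa^{-C}$-separated, it has at most $\kappa^C$ elements, and their imaginary parts are at least $\kappa^{-C}$. For $q\in Z\cap Z^\ell_j$ put $\rho(q)=1/(z^\ell_j)'(q)$, so that $|\rho(q)|\ge\kappa^{-C}$. For distinct $q,q'\in Z$ consider the affine functions of $s$
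\begin{align*}
|q-s|^2-|q'-s|^2&=|q|^2-|q'|^2-2s\re(q-q'),\\
\im\big(\rho(q)(\bar q-s)\big)&=\im\rho(q)\,\re q-\re\rho(q)\,\im q-s\im\rho(q).
\end{align*}
Each has a coefficient of modulus at least $\kappa^{-C}$. Otherwise $q$ and $q'$ would be too close in the first case, and $\rho(q)$ would be too small in the second. By a union bound, all these functions have modulus at least $\kappa^{-C}$ at $s$, for a larger $C$, except with probability $n^{-4}$. By \eqref{eq:room}, the distance $R_\ell$ is attained at a point of $Z$. So (E1)--(E3) hold with $\gamma=\kappa^{-C}$.
\end{proof}

Fix such $s$ and $\gamma$, and the corresponding $\Gamma=n^C$.

\begin{lem}\label{lem:tame}
Let $\ell\in[L]$, $\kappa\ge n$, $r\ge\gamma$, and $D(s,r+1/\kappa)\subset\Omega_\ell(\kappa)$. Then $\pm z^{\ell+1}_k+\ii\theta$ is $p$-tame on $D(s,r)$ whenever $p\ge\kappa^C$ and $|\theta|\le e^p/2$.
\end{lem}

\begin{proof}
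Subtract from $z^{\ell+1}_k$ its principal parts at all poles in $D(s,r+1/\kappa)$. Their number, separation and residues are controlled by (G1), (E2) and \eqref{eq:res}. By the pigeonhole principle, some circle about $s$ with radius in $[r,r+\frac1{2\kappa}]$ has distance at least $\kappa^{-C}$ from all poles of layer $\ell$. By (G2) the remainder is at most $\kappa^C$ on this circle, and hence inside it.
\end{proof}

\subsection{Removing one layer at a time: Proof of Theorem~\ref{thm:tanh}}

Algorithm~\ref{alg:tanh} summarizes the recursion. Its numerical parameters are fixed in the proof of the next proposition.

\begin{algorithm}[ht]
\KwIn{A sample of $g=\pm z^{\ell+1}_k+\ii\theta$ in $D(s,R_\ell)$}
\eIf{$\ell=1$}{Compute the poles of $g$ in $D(s,n^3)$, group them by residue, and read off the affine functions $\pm z^1_j$\;}{
Compute the poles of $g$ in growing discs until very many are found. Let $\hat q$ be the median of those in the upper half-plane\;
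Group the poles $q$ in a small annulus about $\hat q$ by the value of $\Res(g,q)/(q-\hat q)^2$\;
Order each group $q_1,q_2,\dots$ by distance from $\hat q$, and run $\mathcal A_{\ell-1}$ on the sample $(q_a,\ii\pi a)_a$\;}
Obtain the weights of $g$ from its residues, and its bias from $\re g(s)$\;
\caption{The recursion $\mathcal A_\ell$}\label{alg:tanh}
\end{algorithm}

\begin{prop}\label{prop:recursion}
For each $\ell\in[L]$ there are a constant $c_\ell$ and an algorithm $\mathcal A_\ell$ with the following property. Let $p\ge n$ and $J=p^{c_\ell}$, and let $g=\pm z^{\ell+1}_k+\ii\theta$ with $\theta$ real and $|\theta|\le e^p$. From a $(p,J)$-sample of $g$ in $D(s,R_\ell)$, the algorithm computes the widths and parameters of layers $1,\dots,\ell$ in normal form, and the incoming weights and bias of $\pm z^{\ell+1}_k$. The error is at most $e^{-p}$ and the time is $p^C$.
\end{prop}

\begin{proof}
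A $(p,J)$-sample is also a $(p',J)$-sample for all $p'\ge p$. We apply Proposition~\ref{prop:poles} with $p'$ a fixed large power of $p$, and choose the integer $c_\ell$ last, so that $J\ge(p')^C$.

\emph{The case $\ell=1$.} By Lemma~\ref{lem:tame} and Proposition~\ref{prop:poles} we can list all poles of $g$ in $D(s,n^3)$. By \eqref{eq:res}, every pole of neuron $j$ has residue $\pm w^2_{kj}/w^1_j$, where the sign does not depend on $j$. By (A2) the residues sort the poles by neuron. In group $j$, the pole with the smallest positive imaginary part is $-b^1_j/w^1_j+\ii\pi/(2|w^1_j|)$. It determines $z^1_j$ up to sign. We finish with Step 4 below.

\emph{The case $\ell>1$.} Write $R=R_{\ell-1}$ and $q^*=q^*_{\ell-1}$, and apply Lemma~\ref{lem:strings} to layer $\ell-1$. Let $J'=p^{2c_{\ell-1}}$ be the sample size that $\mathcal A_{\ell-1}$ needs for the parameter $p^2$. Choose successively
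\[
r_*=\frac1{n^CJ'},\qquad\xi=r_*^3,\qquad H=(n/\xi)^C,\qquad\eta=\frac1{9\Gamma^8H},
\]
with sufficiently large constants. All four numbers lie between fixed powers of $p$. By (S0) and (G1), at most $H$ poles of $g$ in $D(s,R)$ have distance at least $\xi$ from both $q^*$ and its conjugate.

Let $r_0$ be the largest distance of a sample point from $s$, plus $\gamma$. By (E1) for layer $\ell$ we have $r_0\le R-\gamma$. For $r\in[r_0,R-\eta]$, property (S0) gives $D(s,r+\eta/2)\subset\Omega_\ell(2\Gamma/\eta)$. So Lemma~\ref{lem:tame} and Proposition~\ref{prop:poles} apply with any such radius $r$. They yield a list of poles of $g$ in $D(s,R)$ that includes all poles with $|q-s|\le r-\eta$. We take $p'$ so large that poles and residues have error below $e^{-J'^2}$, which is negligible compared with all powers of $1/p$.

\emph{Step 1: locating $q^*$.} The radius $R$ is unknown. Compute the lists for $r=r_0,r_0+\eta,r_0+2\eta,\dots$, and stop as soon as a list has at least $3H$ entries in the upper half-plane. By (S2) and (S3), the first $3H$ poles of any string satisfy $|q-s|\le R-3\eta$. Hence we stop no later than at the first $r\ge R-2\eta$, and every radius used is admissible. At that moment, at least two thirds of the entries in the upper half-plane are within $\xi$ of $q^*$. Their coordinatewise median $\hat q$ satisfies $|\hat q-q^*|\le2\xi$.

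\emph{Step 2: separating the strings.} Compute the list for $r=|\hat q-s|-3\xi\in[R-5\xi,R-\xi]$. Retain the entries whose computed distance from $\hat q$ lies in $[r_*,2r_*]$. Each retained pole belongs to a string. Conversely, by (S3) the list contains every member of a string at distance at least $r_*/2$ from $q^*$. For a retained pole $q$ of neuron $j$, equation \eqref{eq:res} and (S4) give
\[
\frac{\Res(g,q)}{(q-\hat q)^2}=\mp\frac1{\rho_{\ell-1}}\cdot\frac{w^{\ell+1}_{kj}}{w^\ell_{j\,i_{\ell-1}}}+O(n^Cr_*^2),
\]
where this $C$ does not depend on the choice of $r_*$. By (A2), the main terms for different $j$ are $n^{-C}$-separated. Since $r_*$ is small, clustering these values sorts the retained poles exactly by neuron.

\emph{Step 3: turning strings into samples.} In the range considered, (S2) shows that the distances of consecutive members of a string from $q^*$ differ by at least $r_*^2/(4\Gamma)>10\xi$. So the computed distances from $\hat q$ order each group correctly, and each group consists of consecutive members of its string. Again by (S2), every neuron of layer $\ell$ contributes at least $1/(20\Gamma r_*)\ge J'$ retained poles. In particular the number of groups is $m_\ell$.

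Label the first $J'$ members of group $j$ as $q_1,\dots,q_{J'}$. By (S1) there are a sign $\sigma_j$ and a real number $\theta_j$ with $|\theta_j|\le p^C$ such that
\[
\sigma_jz^\ell_j(q_a)+\ii\theta_j=\ii\pi a,\qquad a=1,\dots,J'.
\]
Thus the pairs $(q_a,\ii\pi a)$ form a $(p^2,J')$-sample of $\sigma_jz^\ell_j+\ii\theta_j$ in $D(s,R_{\ell-1})$. Running $\mathcal A_{\ell-1}$ on each of these $m_\ell$ samples gives layers $1,\dots,\ell-1$ in normal form, and the parameters of every $\sigma_jz^\ell_j$, with error $e^{-p^2}$.

\emph{Step 4: the top weights.} Evaluate the recovered functions $\pm z^\ell_j$ at $t=0$. By (G3) this determines the signs and the order of the normal form. By \eqref{eq:res}, the weight of neuron $j$ in $g$ equals $\Res(g,q)\,(z^\ell_j)'(q)$, for any computed pole $q$ of that neuron. The bias then follows from $\re g(s)=\pm z^{\ell+1}_k(s)$. All points used lie in $\Omega_\ell(p^C)$. By the Lipschitz bound stated after \eqref{eq:nbhd}, the errors are at most $p^Ce^{-p^2}\le e^{-p}$. We have made $p^C$ calls of Proposition~\ref{prop:poles} and at most $n$ calls of $\mathcal A_{\ell-1}$.
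\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tanh}]
Draw $s$ as in Lemma~\ref{lem:centre}. The conclusions of Lemmas~\ref{lem:generic} and~\ref{lem:centre} hold on all $d$ coordinate axes, except with probability $2dn^{-3}\le\delta$. On each axis query $f$ at $J=n^{c_L}$ equally spaced points of $[s-\gamma,s+\gamma]$. These points lie in the unit ball. Since $R_L\ge2\gamma$, they form an $(n,J)$-sample of $z^{L+1}$ in $D(s,R_L)$.

On the $i$th axis, $\mathcal A_L$ returns the $i$th column of $W^1$, all other weight matrices and all biases, with error $e^{-n}\le\eps$. The normal form is defined by values at the origin, so it is the same on all axes. The columns therefore assemble to $W^1$.
\end{proof}

\section{Recovery of entangled weights at arbitrary depth}\label{sec:gelu}

We turn to SiLU and GELU networks. Far out on the ray $x=tu$ all neurons are saturated, whatever their depth. The function $f$ is then affine up to an infinite series of exponentially small terms. Resolving all terms of this series up to the order needed would in general take exponential time, and their decay rates need not be separated.

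However, each parameter \emph{first} appears at one of the $O(N^2)$ rates in (R2). Every other term is determined by parameters that appeared earlier, and it can be subtracted by evaluating the network built from them. This resembles the classical peeling method for sums of exponentials. Plain peeling would multiply the required number of digits by a polynomial factor at each step. We avoid this by giving each group of parameters its own position on the ray, where it is corrected repeatedly.

\subsection{Blocks, rates and leading terms}

Replacing $K$ by a fixed multiple, we may assume that $K$ is large and that $\lambda_0:=v_0^Tu$ satisfies $|\lambda_0|\le e^K$. On the ray, $f(tu)=F_\theta(t)$, where
\begin{equation}\label{eq:model}
F_\theta(t)=\lambda_0t+\beta_0+c^T\psi(y),\qquad y=\zeta+M\psi(y),\qquad\zeta=\lambda t+\beta .
\end{equation}
We split the parameter vector $\theta$ into \emph{blocks}. Each block has a \emph{rate} and a \emph{leading term}:
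\[
\begin{array}{l|l|l|l}
\text{type}&\text{parameters}&\text{rate}&\text{leading term}\\\hline
\text{affine}&\lambda_0,\beta_0&0&\lambda_0t+\beta_0\\
\text{neuron }j&c_j,\lambda_j,\beta_j&\nu_j&c_j\psi(\zeta_j)\\
\text{pair }\{i,j\}&M_{ji},M_{ij}&\nu_i+\nu_j&c_jM_{ji}\psi'(\zeta_j)\psi(\zeta_i)+c_iM_{ij}\psi'(\zeta_i)\psi(\zeta_j)
\end{array}
\]
A pair block has two entries because the direction of the edge is unknown. Number the $P\le K^2$ blocks by increasing rate, $0=\mu_0<\dots<\mu_{P-1}$, and write $G_k(\theta)$ for the leading term of block $k$. We add an empty block $P$ with $\mu_P=2K^2+1$ and $G_P=0$. By (R2), $\mu_{k+1}-\mu_k\ge1/K$ for all $k$.

Let $T=K^{C_0}$ and $q=\exp(-T^\alpha/(2K^3))$. We write $X\lesssim Y$ if
\[
|X|\le\exp\big(K^CT^{\alpha-1}\log T\big)\,|Y|
\]
with an absolute constant $C$ that does not depend on $C_0$. Only boundedly many such estimates are ever chained. We fix $C_0$ so large that all the hidden factors are at most $q^{-1/10}$.

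The next lemma collects what we need about the activation. It is proved in Appendix~\ref{app:tails}.

\begin{lem}\label{lem:tails}
Let $\chi=\psi'/\psi$, and write $H_g=gg''/(g')^2$ for a function $g$. There is $C$ such that:
\begin{enumerate}[label=(T\arabic*)]
\item for $\re y\ge C$ and $|\im y|\le3$, $\psi$ is holomorphic and $|\psi^{(i)}(y)|\le|y|^Ce^{-(\re y)^\alpha/\alpha}$ for $i\le4$;
\item for real $y\ge C$, we have $|\psi(y)|\ge y^{-C}e^{-y^\alpha/\alpha}$, both $|\chi(y)|$ and $|\chi'(y)|$ lie in $[y^{-C},y^C]$, and $|\chi''(y)|\le y^C$;
\item for real $y\ge C$, we have $|H_\psi'(y)|\ge y^{-C}$ and $|H_\chi'(y)|\ge y^{-C}$.
\end{enumerate}
\end{lem}

Let $\mathcal U$ be the convex set of parameter vectors $\theta'$ such that $|\lambda_j'-\lambda_j|,|\beta_j'-\beta_j|\le1/T$ for all neurons $j$, all other entries have modulus at most $2e^K$, and $M'$ has zero diagonal. We do not require the graph of $M'$ to be acyclic. For $\theta'\in\mathcal U$ let $\delta_k$ be the largest entry of $|\theta'-\theta|$ in block $k$.

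In the next three lemmas we fix a position $t_*\in[T,2T]$, and write $\tau=t_*^\alpha$ and $\jet g=(g,g',g'')(t_*)$.

\begin{lem}\label{lem:expansion}
For $\theta'\in\mathcal U$ and $t\in D(t_*,1/K)$, the equation for $y$ in \eqref{eq:model}, with parameters $\theta'$, has a unique solution with $\|y-\zeta\|_\infty\le1$. This defines a holomorphic function $F_{\theta'}$. On this disc, for every $k$,
\begin{align}
F_\theta-F_{\theta'}&\lesssim\sum_l\delta_le^{-\mu_l\tau},\label{eq:exp1}\\
F_\theta-F_{\theta'}-\big(G_k(\theta)-G_k(\theta')\big)&\lesssim q\,\delta_ke^{-\mu_k\tau}+\sum_{l\ne k}\delta_le^{-\mu_l\tau}.\label{eq:exp2}
\end{align}
\end{lem}

\begin{proof}
We work at an arbitrary point of $\mathcal U$ and omit the primes. The rates $\nu_j$ always refer to the true network. The real part of $\zeta_j$ is within $O(K)$ of $(\alpha\nu_j)^{1/\alpha}t_*\ge T/K$, and $|\im\zeta_j|\le2$. So (T1) gives $\psi^{(i)}(y_j)\lesssim e^{-\nu_j\tau}\le q$ whenever $|y_j-\zeta_j|\le1$. Hence $y\mapsto\zeta+M\psi(y)$ is a contraction of the unit polydisc about $\zeta$. Its fixed point is holomorphic in $t$ and in the parameters, and satisfies $y_j-\zeta_j\lesssim q$. It follows that
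\[
\psi(y_j)-\psi(\zeta_j)\lesssim qe^{-\nu_j\tau},\qquad\psi'(y_j)-\psi'(\zeta_j)\lesssim qe^{-\nu_j\tau}.
\]
For the true parameters the system is triangular, so on the real axis the fixed point is the actual state of the network.

Put $F_j=\partial F/\partial\beta_j$. Implicit differentiation gives $F_j=\psi'(y_j)(c_j+\sum_iF_iM_{ij})$. This yields first $\max_j|F_j|\lesssim q$, and then $F_j-c_j\psi'(\zeta_j)\lesssim qe^{-\nu_j\tau}$. The other derivatives are
\[
\partial F/\partial c_j=\psi(y_j),\qquad\partial F/\partial\lambda_j=tF_j,\qquad\partial F/\partial M_{ji}=F_j\,\psi(y_i).
\]
Compare these with the table. For every derivative $\partial$ with respect to a parameter of block $l$ we obtain
\[
\partial F\lesssim e^{-\mu_l\tau},\qquad\partial(F-G_l)\lesssim qe^{-\mu_l\tau}.
\]
For $k\ne l$ we have $\partial G_k=0$, unless $k$ is a pair containing the neuron $l$. In that case $\partial G_k\lesssim e^{-\mu_k\tau}\le e^{-\mu_l\tau}$. Integration along the segment from $\theta'$ to $\theta$ proves both estimates.
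\end{proof}

\subsection{Recovery of a single block}

\begin{lem}\label{lem:solver}
Let $\xi\le q^{1/2}$. Suppose that we know the type of block $k<P$, and $\jet G_k(\theta)$ with error $\lesssim\xi e^{-\mu_k\tau}$. For a pair, suppose also that we know its two neuron blocks with error at most $\xi$. Then the block can be computed with error $\lesssim\xi$, in time polynomial in $K$ and $\log(1/\xi)$.
\end{lem}

\begin{proof}
The affine block is read off from its value and first derivative.

For neuron $j$, the jet is $(g_0,g_1,g_2)=c_j(\psi,\lambda_j\psi',\lambda_j^2\psi'')(\zeta_j)$, where $\zeta_j=\lambda_jt_*+\beta_j\in[T/(2K),3KT]$. By (R3) and (T2), $g_0,g_1\gtrsim e^{-\mu_k\tau}$. So we know $g_0g_2/g_1^2=H_\psi(\zeta_j)$ with error $\lesssim\xi$. By (T3), $H_\psi$ is monotone on this interval and its inverse has Lipschitz constant $\lesssim1$. Bisection therefore gives $\zeta_j$ with error $\lesssim\xi$. By (T2), the formulas
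\[
c_j=\frac{g_0}{\psi(\zeta_j)},\qquad\lambda_j=\frac{g_1}{g_0\,\chi(\zeta_j)},\qquad\beta_j=\zeta_j-\lambda_jt_*
\]
give the block with error $\lesssim\xi$.

For a pair, the leading term equals
\[
\psi(\zeta_i)\psi(\zeta_j)\,\big(c_jM_{ji}\,\chi(\zeta_j)+c_iM_{ij}\,\chi(\zeta_i)\big).
\]
Its jet is the image of $(M_{ji},M_{ij})$ under a $3\times2$ matrix. The norm of this matrix is $\lesssim e^{-\mu_k\tau}$, and we know the matrix with error $\lesssim\xi e^{-\mu_k\tau}$. Least squares gives the claim, once we show that the smallest singular value is $\gtrsim e^{-\mu_k\tau}$.

Multiplication by $\psi(\zeta_i)\psi(\zeta_j)$ acts on jets by a triangular matrix, whose inverse has norm $\lesssim e^{\mu_k\tau}$ by (T2). The jet of $c_j\chi(\zeta_j)$ is $c_j\chi(\zeta_j)\,a_j$, where $c_j\chi(\zeta_j)\gtrsim1$ and
\[
a_j=\big(1,\ x_j,\ H_\chi(\zeta_j)\,x_j^2\big),\qquad x_j=\lambda_j\chi'(\zeta_j)/\chi(\zeta_j),\qquad1\lesssim x_j\lesssim1.
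\]
It remains to show that the matrix $(a_i|a_j)$, whose norm is $\lesssim1$, has a $2\times2$ minor $\gtrsim1$. By (R1) and (R2), $|\lambda_i-\lambda_j|\ge K^{-2}$, and so $|\zeta_i-\zeta_j|\ge1$. By (T3), $H_\chi(\zeta_i)-H_\chi(\zeta_j)\gtrsim1$. Since $H_\chi(\zeta_j)$ is the third coordinate of $a_j$ divided by the square of the second, we get $\|a_i-a_j\|\gtrsim1$. Up to sign, the last two coordinates of $a_i-a_j$ are the two minors that contain the first row.
\end{proof}

The algorithm maintains an estimate $\theta'$ in which some blocks are \emph{present} and the others are \emph{absent}. An absent affine or pair block is zero, and a pair can be present only if both its neurons are. An absent neuron has $c'_j=0$. It has no influence on $F_{\theta'}$, so in the analysis we give it the true values of $\lambda_j$ and $\beta_j$. Every absent block thus has $\delta_k\lesssim1$ and $G_k(\theta')=0$.

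Fix a rational $h\in[q,2q]$, and let $\jet_h$ be the central finite difference approximation of $\jet$ from the points $t_*$ and $t_*\pm h$. Let $\tilde F$ denote the queried values of $F_\theta$, with error $\eta$. To \emph{update block $k$ at $t_*$} means to replace it by the result of Lemma~\ref{lem:solver} for the input
\begin{equation}\label{eq:update}
\jet_h(\tilde F-F_{\theta'})+\jet G_k(\theta').
\end{equation}

\begin{lem}\label{lem:update}
Let $\theta'\in\mathcal U$. If $k$ is a pair, let its neurons be present. Suppose that
\begin{equation}\label{eq:xi}
\xi_k:=q\,\delta_k+\sum_{l\ne k}\delta_l\,e^{(\mu_k-\mu_l)\tau}+\eta\,q^{-2}e^{\mu_k\tau}
\end{equation}
is at most $q^{1/2}$. Then after the update, block $k$ has error $\lesssim\xi_k$.
\end{lem}

\begin{proof}
The difference between \eqref{eq:update} and $\jet G_k(\theta)$ has three parts. The query errors contribute $O(\eta h^{-2})$. The discretization error $(\jet_h-\jet)(F_\theta-F_{\theta'})$ is $\lesssim h\sum_l\delta_le^{-\mu_l\tau}$, by \eqref{eq:exp1} and Cauchy's estimates. The third part is the jet of the left side of \eqref{eq:exp2}, which Cauchy's estimates bound by the right side. The total is $\lesssim\xi_ke^{-\mu_k\tau}$. The neurons of a pair have smaller rates than the pair, so their errors are at most $\xi_k$. Lemma~\ref{lem:solver} applies.
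\end{proof}

\subsection{Analysis of the iteration: Proof of Theorem~\ref{thm:gelu}}

Block $k$ is always updated at the position
\[
t_k=(2-k/K^2)\,T,\qquad\tau_k=t_k^\alpha,\qquad0\le k\le P .
\]
Thus blocks that decay more slowly are measured farther out. The positions do not depend on the network.

\begin{algorithm}[ht]
\KwIn{Values of $f$ at $t_ku$ and $(t_k\pm h)u$}
Start with all blocks absent\;
\For{$m=0,1,2,\dots$}{
Decide the type of block $m$ from the residual $(\tilde F-F_{\theta'})(t_m)$. Stop if it is the empty block\;
Update block $m$ at $t_m$ and declare it present\;
Repeat $\lceil K^C+\log(1/\eps)\rceil$ times: update all blocks $k\le m$ simultaneously, block $k$ at $t_k$\;}
\KwOut{$\theta'$}
\caption{Recovery of the entangled form along a ray}\label{alg:gelu}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:gelu}]
\emph{A weighted norm.} Define $\omega_0=1$ and
\[
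\omega_{k+1}=\omega_k\exp\big((\mu_{k+1}-\mu_k)(\tau_k+\tau_{k+1})/2\big).
\]
The weights increase, and $\log\omega_P\le\mu_P\tau_0\le K^C$. The functions $\tau\mapsto\omega_le^{-\mu_l\tau}$ for two consecutive indices $l,l+1$ cross at $(\tau_l+\tau_{l+1})/2$. Since $\mu_{l+1}-\mu_l\ge1/K$ and $\tau_l-\tau_{l+1}\ge T^\alpha/K^2$, the value at $\tau_k$ drops by a factor of at least $1/q$ with each step of $l$ away from $k$. In particular,
\begin{equation}\label{eq:envelope}
\omega_l\,e^{(\mu_k-\mu_l)\tau_k}\le q\,\omega_k\qquad(l\ne k).
\end{equation}
We choose the constant in the theorem so that
\begin{equation}\label{eq:noise}
\eta\,q^{-2}e^{\mu_P\tau_0}\le\eps q/\omega_P.
\end{equation}

We claim that at the start of round $m$ exactly the blocks $0,\dots,m-1$ are present, and that
\begin{equation}\label{eq:invariant}
\delta_k\le q^{1/2}\,\omega_k/\omega_m\qquad(k<m).
\end{equation}
This is trivial for $m=0$. Assume it for some $m$. Then $\theta'\in\mathcal U$, and $\xi_m\lesssim q$ at the position $t_m$. Indeed, in \eqref{eq:xi} the terms with $l<m$ are controlled by \eqref{eq:envelope} and \eqref{eq:invariant}, those with $l>m$ by $e^{-\tau_m/K}\le q$, and the last term by \eqref{eq:noise}.

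\emph{Deciding the type.} Block $0$ is affine. For $m\ge1$, let $\mu^*$ be the smallest rate among the empty block and the absent pairs of present neurons. By (R2) and \eqref{eq:invariant}, the algorithm knows which block attains $\mu^*$, and it knows $\mu^*$ with error $K^Cq^{1/2}$. By \eqref{eq:exp2},
\[
\big(\tilde F-F_{\theta'}-G_m(\theta)\big)(t_m)\lesssim qe^{-\mu_m\tau_m}.
\]
If block $m$ is a neuron, then $\mu_m\le\mu^*-1/K$, and the residual is $\gtrsim e^{-\mu_m\tau_m}$ by (R3) and (T2). Otherwise block $m$ is the block that attains $\mu^*$, and the residual is $\lesssim e^{-\mu^*\tau_m}$. Comparing the modulus of the residual with $\exp(-(\mu^*-\frac1{2K})\tau_m)$ distinguishes the two cases. In particular, the algorithm stops exactly at $m=P$.

\emph{Contraction.} Let $m<P$. By Lemma~\ref{lem:update}, the first update gives $\delta_m\le q^{1/2}$. Thus
\[
X:=\max_{k\le m}\delta_k/\omega_k\le q^{1/2}/\omega_m .
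\]
Assume this bound and let $k\le m$. By \eqref{eq:envelope}, each present block contributes at most $q\omega_kX$ to $\xi_k$. Each absent block $l>m$ contributes $\lesssim q\omega_k/\omega_l\le q\omega_k/\omega_{m+1}$. Together with \eqref{eq:noise}, this gives
\[
\xi_k\lesssim q\,\omega_k\,(X+1/\omega_{m+1})\le2q.
\]
So Lemma~\ref{lem:update} applies to every $k\le m$, and one simultaneous update yields
\begin{equation}\label{eq:contract}
X_{\mathrm{new}}\le\tfrac14q^{1/2}\,(X+1/\omega_{m+1}).
\end{equation}
This preserves the bound $X\le q^{1/2}/\omega_m$, and with it the condition $\theta'\in\mathcal U$. After $K^C$ repetitions we have $X\le q^{1/2}/\omega_{m+1}$, which is \eqref{eq:invariant} for $m+1$.

In round $m=P-1$ no parameters are absent, so $1/\omega_{m+1}$ in \eqref{eq:contract} can be replaced by $\eps/\omega_P$. At the end of this round $X\le\eps/\omega_P$, and every block has error at most $\eps$. We have found the number of neurons and $\lambda,\beta,c,M,\lambda_0,\beta_0$, with the neurons sorted by increasing $\lambda_j$.

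\emph{The remaining directions.} Let $e_i$ be the $i$th coordinate vector. On the line $x=tu+3^{-K}e_i$, the function $f$ has the form \eqref{eq:model} with the same $\lambda,\lambda_0,c,M$, and with intercepts $\beta+3^{-K}Ve_i$ and $\beta_0+3^{-K}v_0^Te_i$. After the initial enlargement of $K$, these still satisfy (R1)--(R3). So it suffices to repeat the computation on this line with accuracy $\eps3^{-K}/2$.

Here the pair blocks need no queries. Run the first computation with $\eps\exp(-K^C)$ in place of $\eps$, so that the error in $M$ is below the level $\eta$ that \eqref{eq:noise} permits for the new run. In the new run, only the affine block and the neurons are numbered, receive positions and weights, and are updated. A pair block is set to its known value as soon as both its neurons are present. Such a pair contributes to \eqref{eq:xi} no more than the query errors do. A pair with an absent neuron $j$ has rate at least $\nu_j+1/K$, so it contributes $\lesssim qe^{(\mu_k-\nu_j)\tau}$. This is within the bound already used for the absent neuron $j$. The analysis above therefore applies unchanged.

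\emph{Cost.} We use $O(N^2)$ queries on the first line and $O(N)$ on each of the other $d$ lines. The number of updates is polynomial in $K$ and $\log(1/\eps)$. The function $F_{\theta'}$ is evaluated by the contraction in Lemma~\ref{lem:expansion}. At arguments of size $K^C$, the function $\psi$ and its derivatives are evaluated from the power series of $\exp$ and $\Phi$. With $K^C+O(\log(1/\eps))$ digits, the rounding errors of each update are covered by the term containing $\eta$ in \eqref{eq:xi}.
\end{proof}

\section{Reconstruction of the entire network}\label{sec:layers}

To prove Theorem~\ref{thm:layered} we verify regularity, and then undo the entanglement \eqref{eq:VM}. Throughout, $f$ is a layered network as in that theorem.

\subsection{Regularity of perturbed networks}

\begin{lem}\label{lem:smoothed}
There is $K=n^C$ such that, outside an event of probability $\delta$, the following holds whenever $f$ has range at most $\Lambda$. The network is $K$-regular, all weights have modulus at least $1/K$, and
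\begin{equation}\label{eq:diophantine}
\Big|\sum_{j\in[m_\ell]}a_j\,w^{\ell+1}_{kj}w^\ell_{ji}\Big|\ge e^{-K}
\end{equation}
for all $\ell\in[L]$, all $k,i$, and all nonzero integer vectors $a$ with $\|a\|_\infty\le2^{N+2}$.
\end{lem}

\begin{proof}
The upper bounds in (R1) hold by assumption. Those in (R3) hold because each coefficient in \eqref{eq:VM} is a sum of at most $2^{N}$ products of at most $L+1$ parameters. The lower bound in (R1) follows from (R2).

The difference of two numbers in (R2) is a nonempty signed sum of at most four distinct $\nu_j$. Choose a neuron $j$ in the deepest layer $\ell$ that occurs in this sum. Condition on all weights of earlier layers and on the other rows of $W^\ell$. This fixes the other terms. The slope $\dot z_j$ is the scalar product of the $j$th row of $W^\ell$ with $(\dot z^{\ell-1})_+$, or with $u$ if $\ell=1$. If the range is at most $\Lambda$, this vector has an entry of modulus at least $1/\Lambda$. In that case $\dot z_j$ has conditional density at most $B\Lambda$. For every $v$, the set $\{x\in\R:||x|^\alpha/\alpha-v|<1/K\}$ has measure $O(K^{-1/2})$. So the total failure probability for (R2) is $O(N^4B\Lambda K^{-1/2})$.

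For a neuron $j$ of layer $\ell$, formula \eqref{eq:VM} gives
\[
c_j=W^{L+1}S_LW^L\cdots S_{\ell+1}W^{\ell+1}e_j,
\]
where $S_k$ is the block of $S$ for layer $k$. If the range is at most $\Lambda$, then every $S_k$ is nonzero. Since $S$ depends on the weights, we take a union bound over all of its at most $2^N$ possible values. For a fixed value, build the product from the right. Given the earlier factors, each factor $S_kW^k$, or the last factor $W^{L+1}$, multiplies the maximum norm by less than $\xi$ with probability at most $2B\xi$. Taking $\xi=\delta/(8n^32^N)$, we get $|c_j|\ge\xi^L\ge e^{-K}$ for all $j$, except with probability $\delta/4$.

All weights have modulus at least $1/K$, except with probability $O(n^3/K)$. Given such a $W^\ell$, each sum in \eqref{eq:diophantine} has density at most $BK$. There are at most $n^22^{O(N^2)}$ sums, and a union bound completes the proof.
\end{proof}

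\subsection{Layers and signs: Proof of Theorem~\ref{thm:layered}}

The signs $s_j$ solve a subset sum problem. Since its data are generic and known to many digits, it can be solved by lattice reduction, as in \cite{LO85,Fri86}. We use the theorem of Lenstra, Lenstra and Lov\'asz \cite{LLL82}: in a lattice of rank $k$ with a rational basis, one can find in polynomial time a nonzero vector that is at most $2^{(k-1)/2}$ times as long as the shortest one.

\begin{proof}[Proof of Theorem~\ref{thm:layered}]
Assume the conclusions of Lemma~\ref{lem:smoothed}. By Theorem~\ref{thm:gelu} we can compute the entangled form with error $\eps e^{-5K}$.

By \eqref{eq:VM}, $M_{ji}=0$ unless $j$ lies in a later layer than $i$. If the layers are consecutive, then $M_{ji}$ equals the corresponding weight up to sign. Draw an edge $i\to j$ whenever the computed value of $|M_{ji}|$ exceeds $1/(2K)$. The layer of $j$ is then the number of vertices on a longest path ending in $j$. This gives the depth and the widths.

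Regard the first input coordinate as a node of layer $0$ and the output as a node of layer $L+1$. Extend $M$ to these nodes by the corresponding entries of $V$, $c$ and $v_0$. Fix $\ell\in[L]$, a node $i$ of layer $\ell-1$ and a node $k$ of layer $\ell+1$. Expanding $(I-WS)^{-1}$ in \eqref{eq:VM} and using $SE=S$ gives
\[
M_{ki}=\sum_{j\text{ in layer }\ell}s_j\pi_j,\qquad\pi_j:=M_{kj}M_{ji}=\pm w^{\ell+1}_{kj}w^\ell_{ji}.
\]
Let hats denote computed values, and put $m=m_\ell$. Consider the lattice of rank $m+1$ formed by the vectors
\[
\Big(a_0,\ a_1,\dots,a_m,\ \lceil e^{3K}\rceil\big(a_0\hat M_{ki}-\textstyle\sum_ja_j\hat\pi_j\big)\Big),\qquad a_0,\dots,a_m\in\Z.
\]
The choice $a_0=1$, $a_j=s_j$ gives length at most $\sqrt{m+2}$. So lattice reduction finds a nonzero vector of length at most $2^{m/2}\sqrt{m+2}\le2^{N+1}$. For this vector, $|\sum_j(a_0s_j-a_j)\pi_j|<e^{-K}$. By \eqref{eq:diophantine}, $a_j=a_0s_j$ for all $j$. Hence $a_0\ne0$, and we obtain the signs in layer $\ell$.

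Now $S$ and $E$ are known. With subscripts denoting the blocks of the layers, \eqref{eq:VM} gives
\begin{align*}
W^1&=E_1V_1,&W^\ell&=E_\ell M_{\ell,\ell-1},&W^{L+1}&=c_L^T,\\
b^1&=E_1\beta_1,&b^\ell&=E_\ell\beta_\ell-W^\ell S_{\ell-1}\beta_{\ell-1},&b^{L+1}&=\beta_0-W^{L+1}S_L\beta_L,
\end{align*}
for $2\le\ell\le L$. These formulas amplify errors by at most $O(N\Lambda)$, so the final error is below $\eps$.
\end{proof}

\section{Open problems}

Our results concern computational complexity. The exponents are large, and we do not claim that the algorithms are practical in floating point arithmetic. The following questions remain open.

\begin{enumerate}[label=(\roman*)]
\item Can layered $\tanh$ networks be identified in time polynomial in the depth? We have not achieved this. Each level of Algorithm~\ref{alg:tanh} raises the sample size to a power, and Algorithm~\ref{alg:gelu} does not apply, because large inputs do not drive the later layers to infinity.
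\item Theorem~\ref{thm:gelu} uses queries of polynomially large norm. Does it hold with queries in the unit ball?
\item Can the number of queries be made proportional to the number of parameters of a layered network, while keeping polynomial time? For $\tanh$ networks this many samples suffice for uniqueness \cite{GT26b}.
\item By Proposition~\ref{prop:lower}, a power of $N$ digits is necessary in Theorem~\ref{thm:tanh}. Which is the smallest power that allows polynomial time?
\item The model of \cite{FKR19} allows a different unknown activation function at each neuron. Both of our methods rely on knowing the activation, through its poles or through its tail.
\end{enumerate}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:tails}}\label{app:tails}

All expansions below hold as $y\to\infty$ in the sector $|\arg y|\le\pi/8$. By Cauchy's estimates they may be differentiated in any smaller sector.

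For SiLU, $\psi(y)=-y/(1+e^y)$, and so $\chi(y)=1/y-1+1/(1+e^y)$. Since $H_\psi=1+\chi'/\chi^2$, we have, up to exponentially small terms,
\[
\chi'=-y^{-2},\qquad\chi''=2y^{-3},\qquad H_\psi=1-(y-1)^{-2},\qquad H_\chi=2-2y.
\]

For GELU, the classical expansion of the Gaussian tail gives
\[
\psi(y)=-y\,\Phi(-y)=-(2\pi)^{-1/2}e^{-y^2/2}\big(1-y^{-2}+O(y^{-4})\big).
\]
Therefore $\chi=-y+2y^{-3}+O(y^{-5})$, $\chi'=-1+O(y^{-4})$ and $\chi''=24y^{-5}+O(y^{-7})$. It follows that
\[
H_\psi=1-y^{-2}+O(y^{-6}),\qquad H_\chi=-24y^{-4}+O(y^{-6}).
\]

Properties (T2) and (T3) can be read off in both cases. Property (T1) follows from the formulas for $\psi$ in the strip $|\im y|\le4$, where $|e^{-y^2/2}|\le e^8e^{-(\re y)^2/2}$, and from Cauchy's estimates. \qed

\subsection{Proof of Corollary~\ref{cor:he}}

The role of $\Sigma:=\sum_{\ell\in[L]}1/m_\ell$ for the size of the forward signal is known \cite{HR18}. We give a short proof of what we need. Take $u=(1,\dots,1)$, and put $X_0=2$ and $X_\ell=\frac2{m_\ell}\|(\dot z^\ell)_+\|_2^2$. Given the earlier layers, the slopes in layer $\ell$ are independent and $\mathcal N(0,X_{\ell-1})$. Hence $X_\ell=2Y_1\cdots Y_\ell$ with independent factors. With $m=m_\ell$, the factor $Y_\ell$ is $2/m$ times a chi-square variable with $k$ degrees of freedom, where $k\sim\mathrm{Bin}(m,\frac12)$. Since $\E Y_\ell=1$, every slope has second moment $2$.

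The signed intercepts $\tilde\beta_\ell=E_\ell\beta_\ell$ of layer $\ell$ satisfy $\tilde\beta_1=b^1$ and $\tilde\beta_\ell=W^\ell S_{\ell-1}\tilde\beta_{\ell-1}+b^\ell$. Changing the sign of a row of $W^\ell$ and of its bias preserves their distribution, and it negates both the slope and the signed intercept of that neuron. Thus $\E\|S_\ell\tilde\beta_\ell\|_2^2\le\frac12\E\|\tilde\beta_\ell\|_2^2$. By induction, every intercept in layer $\ell$ has second moment at most $\ell$. Markov's inequality now gives polynomial upper bounds on all parameters, slopes and intercepts.

For the lower bound, Hoeffding's inequality gives $k\ge m/4$ except with probability $e^{-m/8}\le\delta/(4L)$. On this event $(k+1)/(k-2)\le1+24/m$. Moreover $\E\frac1{k+1}\le\frac2{m+1}$. Therefore
\[
\E\big[Y_\ell^{-1};\,k\ge m/4\big]=\E\Big[\frac m{2(k-2)};\,k\ge m/4\Big]\le1+\frac{24}m .
\]
By independence and Markov's inequality, $X_\ell\ge\delta e^{-24\Sigma}/(8L)$ for all $\ell$, outside an event of probability $3\delta/8$. The largest slope in layer $\ell$ is then at least $(X_\ell/2)^{1/2}$. So, with probability $1-\delta/2$, the range is at most $((d+N)/\delta)^Ce^{12\Sigma}$. The densities of the weights are at most $\sqrt{d+N}$, and Theorem~\ref{thm:layered} with $\delta/2$ completes the proof. \qed

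\subsection{Proof of Proposition~\ref{prop:lower}}

(a) Every such $f$ is holomorphic and bounded by $CN$ in the strip $|\im t|\le1$. Its Chebyshev coefficients on $[-1,1]$ are therefore $O(N2^{-k})$. By truncating and rounding them, we get a family of $\exp(C\log^2(N/\eta))$ functions that approximates every such $f$ within $\eta$ on $[-1,1]$. Let the queries be answered by a member of this family. For fixed coins, the algorithm then has at most $\exp(C\log^2(N/\eta))$ possible outputs. There are $2^NN!$ symmetries and $3N+1$ parameters, so a fixed output is correct with probability at most $2^NN!\,N^{-3N}\le N^{-N}$. Hence $C\log^2(N/\eta)\ge N\log N-\log2$.

(b) Take $u=1$, $z_1=x$, $z_2=-3\phi(z_1)-K/2$ and $f=\phi(z_1)+a\,\phi(z_2)$, with $a\in\{1,2\}$. The entangled form has $\lambda=(1,3)$, $\beta=(0,K/2)$, $M_{21}=3$ and $c=(1,a)$, so both networks are $K$-regular. Since $\phi>-1/3$, we have $z_2\le1-K/2$ on all of $\R$. Thus $|\phi(z_2)|\le e^{-K/3}$ for large $K$. \qed

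\end{document}
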